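\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{Branching and merging in the last bits of\\ numerical solutions of ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how a difference in the last bits evolves during the numerical solution of an ODE. Rounding is to nearest, once per step, and only the step size is random. For analytic systems, along non-resonant trajectories with non-vanishing coordinates, we show that the rescaled difference converges to a Markov jump process as the step size tends to zero. This holds for a constant random step if the precision tends to infinity first. On coordinatewise monotone trajectories it also holds for independently perturbed steps, provided the perturbations are large compared with the machine precision.

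We apply this to the symmetric linear saddle that Mosbach and Turner set aside as pathological. An initial asymmetry of one unit in the last place grows as a branching process, and we obtain the hitting distribution, under two further growth conditions if the steps are perturbed. For eigenvalues of equal modulus it is built from Brownian exit times and has an explicit series. For a planar linear centre with matrix $A$, on orbits along which the floating point exponents are constant, the limiting difference between two runs dies out almost surely if and only if $A_{11}^2\geq\det A$.
\end{abstract}

\section{Introduction}

A one-step method for the equation
$$\dot w_t=F(w_t)$$
replaces the flow by a map $\Phi(h,w)=w+hF(w)+O(h^2)$. The result of each step has to be stored, so the computed sequence is
\begin{equation}\label{scheme}
\hat w_{n+1}=\fl\Phi(h,\hat w_n),
\end{equation}
where $\fl$ rounds each coordinate to the nearest floating point number. We write $u$ for the machine precision and call the gap between adjacent floating point numbers an ulp (unit in the last place).

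Henrici \cite{Hen} treats the errors in \eqref{scheme} as independent uniform random variables. Mosbach and Turner \cite{MT} combine this model with the limit theorems of \cite{Tur} to describe a solution started on the stable manifold of a planar saddle. The unstable mode acquires a centred Gaussian amplitude, of order $uh^{-1/2}$, which determines where the solution hits a given line through the saddle. They confirm the resulting distribution by repeating the computation with slightly different step sizes.

They exclude one case as pathological. If the stable line is the diagonal, the two coordinates receive identical errors and the solution never leaves it. \emph{What happens in this case if the initial value is one ulp off the diagonal?} Independent errors would swamp such an offset. But the errors are almost identical, and everything depends on the rare steps at which the two coordinates are rounded differently. The same question arises for any ODE, because two runs from adjacent initial values form one run of a product system, started one ulp off its diagonal.

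Rigorous results on deterministic rounding usually rest on equidistribution. Extending work of Voevodin, Vladimirov \cite{Vla} proves that the errors of a generic linear map rounded to a lattice are independent and uniform when averaged over the initial point. Guih\'eneuf \cite[Section 3.2]{Gui} shows that a generic rounded isometry spreads a difference of lattice points over the corners of a unit cube, with multilinear weights. These are the closest results we know, and Lemma~\ref{lem} adapts both ideas to a random step size. Merging of trajectories in finite precision has been studied numerically for chaotic maps \cite{LCO,RW}. We have not found the limit process below, or its consequences, in earlier work.

In Section~\ref{theory} we show that a difference of a few ulps follows an integer-valued version of the linearised equation $\dot z=A_tz$. When all coordinates have the same ulp, $z_i$ moves by one ulp in the direction of $(A_tz)_i$, at rate $|(A_tz)_i|$. No model for the errors is assumed. We do assume analyticity, non-resonance, and that the coordinates avoid zero and cross powers of two transversally and one at a time. The step is either constant and random, with $u\to0$ before $h\to0$, or independently perturbed by amounts much larger than $u$. The second option requires non-vanishing coordinate velocities, but allows $h=u^a$ for any $0<a<1$.

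In Section~\ref{linear} we answer the question for the saddle of \cite{MT}. The ulps of asymmetry reproduce as a Yule process, and each splits in two whenever the exponent drops. The unstable amplitude is therefore of order $u$, with no factor $h^{-1/2}$, and it is random but not Gaussian. For the eigenvalues used in \cite{MT} we find its law in closed form. We then replace the saddle by a centre, where the certainty of eventual merging has a sharp threshold.

\section{Theoretical background}\label{theory}

\subsection{Arithmetic and step sizes}

With $p$ bits in the mantissa, put $u=2^{1-p}$. For $a\neq0$ let
$$g(a)=2^{\lfloor\log_2|a|\rfloor},\qquad \fl(a)=ug(a)\Big[\frac{a}{ug(a)}\Big],$$
and let $\fl(0)=0$. Here $[\,\cdot\,]$ is the nearest integer, with ties to even, and the exponent range is unlimited. We write $\psi(a)=[a]-a$.

Let $w=(x,y)\in\R^d\times\R^d$, $F=(F^1,F^2)$ and $\Phi=(\Phi^1,\Phi^2)$. We assume that $\Phi$ is real-analytic on $\R\times\R^{2d}$ and preserves the diagonal:
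$$\Phi^1(s,x,x)=\Phi^2(s,x,x)=\phi(s,x),\qquad F^1(x,x)=F^2(x,x)=b(x).$$
Any explicit Runge--Kutta method has these properties if $F$ is real-analytic and tangent to the diagonal. Let $x_t$ solve $\dot x_t=b(x_t)$ on $[0,T]$, and put
$$A_t=\partial_y(F^2-F^1)(x_t,x_t),\qquad g_i(t)=g(x_{t,i}).$$
For two separate runs of $\dot x=b(x)$ with the same steps, $A_t=\nabla b(x_t)$.

Fix $z$ with $z_i\in g_i(0)\Z$. The computed solution and its rescaled difference are
\begin{gather*}
X_0=\fl(x_0),\qquad Y_0=X_0+uz,\\
(X_{n+1},Y_{n+1})=\fl\Phi(h_n,X_n,Y_n),\qquad Z^h_n=(Y_n-X_n)/u.
\end{gather*}
A tilde denotes a value before rounding. The step sizes are uniform on $J=[(1-\delta)h,(1+\delta)h]$, and we consider two cases.
\begin{enumerate}
\item[(I)] All the $h_n$ equal one random number $H$, a continuous version of the ensemble in \cite{MT}. We let $p\to\infty$ and then $h,\delta\to0$. Thus an error is $o(1)$ if $\lim_{h,\delta\to0}\limsup_{p\to\infty}$ of its modulus is zero.
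\item[(II)] The $h_n$ are independent, and $h$, $\delta$ and $u/(\delta h)$ tend to zero together.
\end{enumerate}

Call $t$ a \emph{crossing time} if some $|x_{t,i}|$ is a power of two. We make two assumptions on the trajectory.
\begin{enumerate}
\item[(H1)] No coordinate of $x_t$ vanishes on $[0,T]$. Each crossing time lies in $(0,T)$ and involves one coordinate only, whose velocity at that time is not zero.
\item[(H2)] In case (I), for every $r\geq1$ the coordinates of the $r$th time derivative $x_0^{(r)}$ are linearly independent over $\Q$. In case (II), no coordinate of $\dot x_t$ vanishes on $[0,T]$, and no ratio $\dot x_{t,j}/\dot x_{t,i}$ with $i\neq j$ is a rational constant.
\end{enumerate}

\subsection{Behaviour of the difference}

With $U$ uniform on $[0,1]$, the random variable
$$\SR_g(a)=g\big([U+a/g]-[U]\big)$$
is the stochastic rounding of $a$. It takes the values in $g\Z$ adjacent to $a$ and has mean $a$. Define a Markov process $Z_t\in\prod_i g_i(t)\Z$, with $Z_0=z$, by three rules.
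\begin{enumerate}
\item[A.] Between crossing times, coordinate $i$ jumps by
$$g_i(t)\sgn(A_tZ_t)_i\qquad\text{at rate}\qquad|(A_tZ_t)_i|/g_i(t).$$
\item[B.] When $g_i$ halves, $Z_t$ is unchanged.
\item[C.] When $g_i$ doubles, $Z_{t,i}$ is stochastically rounded to the new grid.
\end{enumerate}
The jumps are bounded and the rates grow linearly, so there is no explosion. The mean of $Z_t$ solves the linearised equation.

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $t_1,\dots,t_l\in[0,T]$ not be crossing times. In both cases (I) and (II),
$$\big(Z^h_{\lfloor t_1/h\rfloor},\dots,Z^h_{\lfloor t_l/h\rfloor}\big)\Rightarrow(Z_{t_1},\dots,Z_{t_l}).$$
\end{theorem}

We first take the limit $p\to\infty$ in case (I). Define the unrounded orbit by $\xi_0=x_0$ and $\xi_{n+1}=\phi(H,\xi_n)$, and let $G_n=\partial_y(\Phi^2-\Phi^1)(H,\xi_n,\xi_n)$.

\begin{lemma}\label{lem}
In case (I), assume (H2) and that no $|x_{0,i}|$ is zero or a power of two. Fix $h$, $\delta$ and $N$. As $p\to\infty$, $(H,Z^h_0,\dots,Z^h_N)$ converges in law to $(H,\bar Z_0,\dots,\bar Z_N)$ where, given $H$, $\bar Z$ is the Markov chain
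$$\bar Z_0=z,\qquad \bar Z_{n+1,i}=\SR_{g(\xi_{n+1,i})}\big((G_n\bar Z_n)_i\big),$$
all the roundings being independent.
\end{lemma}

\begin{proof}
Regard $\xi_n$ as an analytic function of the step size $s\in\R$. We claim that $\sum_{n=1}^Nc_n\cdot\xi_n(s)$ is not constant if the $c_n\in\Q^d$ are not all zero.

As a power series in $s$, the operator $\mathcal Uf=f\circ\phi(s,\cdot)$ is $\Id+s\,b\cdot\nabla+O(s^2)$. Expanding $\mathcal U^n=\sum_j\binom nj(\mathcal U-\Id)^j$ shows that, for $r\geq1$, the coefficient of $s^r$ in $\xi_n$ is $\sum_{j=1}^r\binom nj a_{r,j}$. Here $a_{r,j}$ does not depend on $n$, and $a_{r,r}=x_0^{(r)}$. The rational vectors $m_j=\sum_n\binom njc_n$, $1\leq j\leq N$, are not all zero, since this system is triangular. If $m_r$ is the first non-zero one, the coefficient of $s^r$ in our sum is $m_r\cdot x_0^{(r)}$. By (H2) it is not zero, which proves the claim.

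It follows that, after removing countably many points, $J$ splits into open intervals on which all the $g(\xi_{n,i})$ are constant. Consider the phases
$$\Theta_{n,i}=\frac{\xi_{n,i}}{ug(\xi_{n,i})}\bmod1,\qquad1\leq n\leq N.$$
On each interval, a non-trivial integer combination of them is $u^{-1}$ times a non-constant analytic function of $H$. By the Riemann--Lebesgue lemma, the phases converge in law to uniform variables which are independent of each other and of $H$.

The variables $E_n=(X_n-\xi_n)/u$ and $Z^h_n$, $n\leq N$, are bounded uniformly in $p$. Taylor's formula gives
$$\tilde X_{n+1}=\xi_{n+1}+uv_n+O(u^2),\qquad\tilde Y_{n+1}-\tilde X_{n+1}=uG_nZ^h_n+O(u^2),$$
where $v_n$ is linear in $(E_n,Z^h_n)$ and continuous in $H$. Put $g=g(\xi_{n+1,i})$ and $U=\Theta_{n+1,i}+v_{n,i}/g$. With probability tending to one,
\begin{align*}
E_{n+1,i}&=v_{n,i}+g\,\psi(U+O(u))+O(u),\\
Z^h_{n+1,i}&=g\big([U+(G_nZ^h_n)_i/g+O(u)]-[U+O(u)]\big).
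\end{align*}
Pass to a subsequence along which $E_0$ converges, and run this recursion with the limiting phases and no error terms. At each step the $d$ variables $U$ are then independent and uniform modulo one, given the past, so they almost surely avoid the discontinuities. The continuous mapping theorem gives convergence to this recursion. Its second component is $\bar Z$, whatever the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In case (I), Lemma~\ref{lem} allows us to work with $\zeta_n=\bar Z_n$, conditionally on $H$. In case (II) take $\zeta_n=Z^h_n$. Let $\cF_n$ denote the past at step $n$, and write $t=nh$. Fix $K$ and stop when $|\zeta_n|>K$. All the estimates below are uniform over the past, and their constants may depend on $K$.

The local error is $O(h^2+\delta h+u)=o(h)$, so by Gronwall's inequality $\xi_n$, $X_n$ and $Y_n$ are all $x_t+o(1)$. Since $\Phi^2-\Phi^1$ vanishes on the diagonal,
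\begin{equation}\label{step}
\zeta_{n+1,i}=g\Big(\Big[\theta_i+\frac{\zeta_{n,i}+h(A_t\zeta_n)_i+o(h)}g\Big]-[\theta_i]\Big).
\end{equation}
In case (I), $g=g(\xi_{n+1,i})$ and the $\theta_i$ are independent and uniform. In case (II), $g=g(\tilde X_{n+1,i})$ and $\theta_i=\tilde X_{n+1,i}/(ug)$, and \eqref{step} requires that $g(\tilde Y_{n+1,i})=g$.

In case (II), wherever $g$ is constant, $\theta_i$ has derivative $(1+o(1))\dot x_{t,i}/(ug)$ with respect to $h_n$. Over a range of length $|J|$ it therefore winds round the circle a number of times of order $L=\delta h/u\to\infty$. Hence, for any interval $J'\subset J$ on which $g$ is constant and any Borel set $B\subset\R/\Z$,
\begin{equation}\label{equi}
\PP(h_n\in J',\ \theta_i\in B\mid\cF_n)=|B|\,\big(|J'|/|J|+o(1)\big).
\end{equation}

\emph{Single jumps.} Fix a small $\varepsilon>0$ and suppose that $t$ is at least $\varepsilon$ from every crossing time. Then $g=g_i(t)$ and $\zeta_{n,i}/g\in\Z$. By \eqref{step}, and \eqref{equi} in case (II), coordinate $i$ makes the jump in rule A with conditional probability $h|(A_t\zeta_n)_i|/g+o(h)$. It makes any other jump with probability $o(h)$.

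\emph{Simultaneous jumps.} In case (I) these have probability $O(h^2)$. In case (II), fix $i\neq j$ and an integer $M$, and put $\rho(t)=g_i\dot x_{t,j}/(g_j\dot x_{t,i})$. By analyticity and (H2), there are only finitely many $t$ at which one of $\rho(t),2\rho(t),\dots,M\rho(t)$ is an integer. Take $t$ outside a fixed neighbourhood of these times.

Coordinate $i$ can jump only if $\theta_i$ is within $O(h)$ of a half-integer. This confines $h_n$ to $O(L)$ intervals, each of probability $O(h/L)$. The phase $\theta_j$ varies by $O(h)$ on each interval, and advances by $\rho(t)+o(1)$ when $\theta_i$ advances by one. So coordinate $j$ can jump on at most one of any $M$ consecutive intervals. A simultaneous jump thus has probability $O(h/M)$, with a constant independent of $M$. Inside the excluded neighbourhood we use the bound $O(h)$. As $M$ is arbitrary and the neighbourhood can be arbitrarily small, these probabilities sum over $n$ to $o(1)$.

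\emph{Crossings.} Consider the window of times within $\varepsilon$ of a time at which coordinate $i$ crosses the level $a=\pm2^e$. There $\xi_{n,i}$ or $X_{n,i}$ moves monotonically, by amounts of exact order $h$. In case (II) the possible values of $\tilde X_{n+1,i}$, given $\cF_n$, fill an interval of length $O(\delta h)$. On each path this interval comes within $O(u)$ of $a$ for at most one $n$, and the probability of then landing within $O(u)$ of $a$ is $O(1/L)$. Outside this event \eqref{step} holds throughout the window. In both cases $g$ then changes at exactly one step $n^*$.

Each coordinate jumps with probability $O(h)$ at a step where its grid is unchanged, giving a total of $O(\varepsilon)$. For the step $n^*$ we have, with $g$ the new spacing,
$$\PP(n^*=n,\ \zeta_{n+1,i}=v\mid\cF_n)=\PP(n^*=n\mid\cF_n)\,\PP\big(\SR_g(\zeta_{n,i})=v\mid\cF_n\big)+o(1).$$
In case (II) this is \eqref{equi}, applied to the interval of step sizes that produce the crossing. The error term is present only if $\PP(n^*=n\mid\cF_n)>0$, which happens for at most two $n$ on each path. Summing over $n$, the transition probabilities across the window are those of rule B or C, up to $O(\varepsilon)+o(1)$. Those of $Z$ satisfy the same estimate.

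\emph{Passage to the limit.} The stopped chain has finitely many states. Outside the windows its conditional transition probabilities are $\Id+hQ_{nh}$, where $Q_t$ is the rate matrix of rule A, with errors that sum to $o(1)$. Products of these matrices converge to the transition matrices of the stopped process $Z$. Since all the estimates are conditional on the past, they determine the finite-dimensional distributions. Now let $\varepsilon\to0$ and then $K\to\infty$.
\end{proof}

\subsection{Explicit calculation of the merging probability}

Once $X_n=Y_n$, the two agree in every bit from then on. Non-zero values of $Z^h_n$ are bounded away from zero for $nh\leq T$, so the probability of merging by time $T$ converges to $\PP(Z_T=0)$.

\begin{corollary}
In Theorem~\ref{main}, let $d=1$ and $z=kg(x_0)$ with $k\geq1$, and suppose that there are no crossing times. The probability of merging by time $T$ converges to
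$$\Big(\frac{I_T}{1+I_T}\Big)^k,\qquad I_T=\int_0^T\max(-A_t,0)\exp\Big(-\int_0^tA_s\,ds\Big)dt.$$
\end{corollary}

\begin{proof}
The process $Z_t/g(x_0)$ is a linear birth-and-death process started from $k$, with birth rate $\max(A_t,0)$ and death rate $\max(-A_t,0)$. The displayed expression is Kendall's formula \cite{Ken} for its probability of extinction by time $T$.
\end{proof}

In particular, any period of contraction makes the asymmetry vanish with positive probability, however much expansion comes before or after it.

Merging also occurs in the main experiment of \cite{MT}, where
$$A=\begin{pmatrix}-\cos2\varphi&-\sin2\varphi\\-\sin2\varphi&\cos2\varphi\end{pmatrix},\qquad x_0=(\cos\varphi,\sin\varphi),\qquad\varphi=\frac\pi5.$$
Here (H2) holds because $\tan\varphi$ is irrational. Start two runs one ulp apart in the first coordinate. The first jump of $Z$ occurs at rate $\cos2\varphi+\sin2\varphi$, and goes to zero with probability $\cos2\varphi/(\cos2\varphi+\sin2\varphi)$. The first crossing time is $\log(2\sin\varphi)$. Counting only a first jump before this time, the limiting probability that the runs merge exceeds $0.045$, although the exact solutions separate exponentially.

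\section{Linear systems}\label{linear}

\subsection{The symmetric saddle}

The case excluded in \cite{MT} is, for $\lambda,\mu>0$,
\begin{equation}\label{saddle}
\frac d{dt}\begin{pmatrix}x\\y\end{pmatrix}=\bar B\begin{pmatrix}x\\y\end{pmatrix},\qquad
\bar B=\frac12\begin{pmatrix}\lambda-\mu&-\lambda-\mu\\-\lambda-\mu&\lambda-\mu\end{pmatrix}.
\end{equation}
We use an explicit Runge--Kutta method, so $\Phi(s,\cdot)=R(s\bar B)$ for a polynomial $R(a)=1+a+O(a^2)$. This includes Euler's method and RK4. Let $x_0>0$ not be a power of two, put $g_0=g(x_0)$, and start $k\geq1$ ulps off the diagonal, so that $z=kg_0$.

Now $d=1$, $x_t=x_0e^{-\mu t}$ and $A_t=\lambda$, and Theorem~\ref{main} applies for every $T$ that is not a crossing time. The number of ulps $Z_t/g(x_t)$ is a Yule process of rate $\lambda$ whose population doubles at each crossing time. The martingale $e^{-\lambda t}Z_t/g_0$ has mean $k$ and variance
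$$k\int_0^t\lambda e^{-\lambda s}\frac{g(x_s)}{g_0}\,ds\leq k,$$
so it converges almost surely and in $L^2$ to a limit $W$. In exact arithmetic the corresponding quantity is the constant $k$.

\subsection{The law of the amplitude}

Put
$$\gamma=\frac\mu{\lambda+\mu},\qquad m=2^{\lambda/\mu},\qquad q=(x_0/g_0)^{\lambda/\mu}.$$

\begin{proposition}\label{law}
There is a unique $P:[0,\infty)\to[1,\infty)$ such that
\begin{equation}\label{poin}
P(2ms)=mP(s)^2-m+1,\qquad P(s)=1+s+o(s)\quad(s\to0),
\end{equation}
and $P(0)=1$. We have
$$\E e^{-sW}=\Big(qP\big(\tfrac s{2q}\big)^2-q+1\Big)^{-k}.$$
There is $c>0$ such that $\PP(W\leq w)\leq\exp(-cw^{-\mu/\lambda})$ for small $w$, so $W>0$ almost surely. If $\lambda=\mu$, then
\begin{equation}\label{sinh}
\E e^{-sW}=\big(1+q\sinh^2\sqrt{s/q}\,\big)^{-k}.
\end{equation}
If also $k=1$, then for $w>0$
\begin{equation}\label{series}
\PP(W>w)=\frac1{\sqrt{q-1}}\sum_{j\in\Z}\frac{e^{-q\omega_j^2w}}{\omega_j},\qquad\omega_j=\arcsin(q^{-1/2})+j\pi.
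\end{equation}
\end{proposition}

\begin{proof}
We use the standard functional equation for a branching limit \cite{Har}. Let $V$ be the martingale limit, normalised to have mean one, for a single individual present just after a doubling. The next doubling comes after time $\mu^{-1}\log2$. By then the family has a geometric size $\Gamma$, with $\E a^\Gamma=a/(m-(m-1)a)$. Thus $V$ has the law of $(2m)^{-1}\sum_{i=1}^{2\Gamma}V_i$, where the $V_i$ are independent copies of $V$. It follows that $P(s)=1/\E e^{-sV}$ satisfies \eqref{poin}.

The first doubling after time zero comes at time $\mu^{-1}\log(x_0/g_0)$. The same decomposition with $q$ in place of $m$, applied to each of the $k$ ancestors, gives $\E e^{-sW}$.

For uniqueness, \eqref{poin} says that $1/P(2ms)$ is obtained from $1/P(s)$ by applying the generating function of $2\Gamma$, which is $2m$-Lipschitz on $[0,1]$. The reciprocals of two solutions therefore differ at $s$ by at most $(2m)^n\,o((2m)^{-n})\to0$.

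Since $P(2ms)\geq P(s)^2$ and $(2m)^\gamma=2$, we have $\log P(s)\geq cs^\gamma$ for $s\geq1$. The bound near zero follows from $\PP(W\leq w)\leq e^{sw}\E e^{-sW}$, with $s$ a small multiple of $w^{-1/(1-\gamma)}$.

If $\lambda=\mu$, then \eqref{poin} reads $P(4s)=2P(s)^2-1$. Hence $P(s)=\cosh\sqrt{2s}$, which gives \eqref{sinh}. For $k=1$ this transform has simple poles at $-q\omega_j^2$, with residues $2\omega_j/\sin2\omega_j=q\omega_j/\sqrt{q-1}$. It is uniformly bounded on the circles $|s|=q\pi^2n^2$. Dividing by $s$ and inverting by residues gives \eqref{series}.
\end{proof}

So for $\lambda=\mu$, each ulp present just after a doubling contributes an independent copy of the exit time of Brownian motion from $[-1,1]$. The offspring law is the one that appears when a simple random walk embedded in Brownian motion is refined by halving its step \cite{Kni}.

\subsection{The hitting distribution}

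The lines at angle $\pm\pi/4$ to the stable line, on which \cite{MT} record their distributions, are here the coordinate axes. Let $\nu$ be the first $n$ with $X_n\leq0$, and take $\ell=Y_\nu$ as the hitting distance (or $\ell=0$ if $\nu=\infty$).

The hit occurs at a time of order $p$. In case (I), where $p\to\infty$ first, we must therefore use the exponent of the discrete method. In that case we define $\gamma_*=\gamma+O(h)$ by
$$R(\lambda H)^{\gamma_*}R(-\mu H)^{1-\gamma_*}=1.$$
In case (II) we put $\gamma_*=\gamma$.

\begin{theorem}\label{hit}
Consider \eqref{saddle} with the method and initial value above, either in case (I), or in case (II) with the further conditions $ph\to0$ and $pu/(\delta h)\to0$. Then
$$u^{-\gamma_*}\ell\Rightarrow(2x_0)^{1-\gamma}(g_0W)^\gamma.$$
\end{theorem}

For example, take $\lambda=\mu=1$ and $x_0=2^{-1/2}$ as in \cite{MT}, and $k=1$. Then for $r>0$
$$\PP(\ell>ru^{\gamma_*})\to\frac1{\sqrt{\sqrt2-1}}\sum_{j\in\Z}\frac{e^{-2\omega_j^2r^2}}{\omega_j},\qquad\omega_j=\arcsin(2^{-1/4})+j\pi.$$
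The density for independent errors is proportional to $re^{-cr^4}$, on a scale larger by a factor $h^{-1/4}$. The two laws differ in both tails as well as in scale.

\begin{proof}
Put $S_n=(X_n+Y_n)/2$ and $D_n=Y_n-X_n$. Before rounding, the next values are $R(-\mu h_n)S_n\mp R(\lambda h_n)D_n/2$. Since $\fl$ is non-decreasing, $D_n\geq0$ for all $n$. For $n<\nu$ we also have $D_n<2S_n$, and so
$$S_{n+1}=R(-\mu h_n)S_n(1+O(u)),\qquad D_{n+1}=R(\lambda h_n)D_n+e_n,\quad|e_n|\leq CuS_n.$$
Define
$$\Pi^+_n=\prod_{j<n}R(\lambda h_j),\quad\Pi^-_n=\prod_{j<n}R(-\mu h_j),\quad w_n=\frac{\Pi^-_n}{\Pi^+_n},\quad M_n=\frac{D_n}{u\Pi^+_n}.$$
Then $w_n\leq e^{-cnh}$. Choose a deterministic $n_1$ of order $p/h$ with $w_{n_1}\leq u^2$, and put $\bar\nu=\min(\nu,n_1)$. As $n_1u\to0$,
\begin{equation}\label{crude}
S_n=x_0\Pi^-_n(1+o(1))\quad(n\leq\bar\nu),\qquad|M_{n+1}-M_n|\leq Cw_n\quad(n<\bar\nu).
\end{equation}

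Let $N=\lfloor T/h\rfloor$, where $T$ is not a crossing time. By \eqref{crude}, $D_n=O(u/h)$ up to step $N$, so $N<\bar\nu$ eventually. Theorem~\ref{main} gives $M_N\Rightarrow e^{-\lambda T}Z_T$. The main task is to show that, for every $\varepsilon>0$,
\begin{equation}\label{tail}
\lim_{T\to\infty}\limsup\PP\Big(\max_{N\leq n\leq\bar\nu}|M_n-M_N|>\varepsilon\Big)=0,
\end{equation}
where the inner limit is that of case (I) or (II).

\emph{Proof of \eqref{tail} in case (I).} By \eqref{crude} there is $N'\geq N$, independent of $p$, after which $M_n$ changes by less than $\varepsilon/2$ in total. Up to step $N'$, Lemma~\ref{lem} lets us replace $M_n$ by $\bar M_n=\bar Z_n/\Pi^+_n$, which is a non-negative martingale given $H$. The grids only become finer, so $\bar Z_n\in g(\xi_{n+1})\Z$. The conditional variance of $\bar Z_{n+1}$ is therefore at most $g(\xi_{n+1})(R(\lambda H)-1)\bar Z_n$. Since $g(\xi_{n+1})\leq C\Pi_n^-$,
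$$\E\big((\bar M_{N'}-\bar M_N)^2\mid H\big)\leq C\sum_{n\geq N}hw_n\leq Ce^{-cT},$$
and Doob's inequality gives \eqref{tail}.

\emph{Proof of \eqref{tail} in case (II).} Fix a large $K$, and let $\sigma$ be the first $n\geq N$ with $M_n>K$ or $n=\bar\nu$. Call a step $n\in[N,\sigma)$ \emph{good} if $\lambda D_n\leq\mu S_n$ and no power of two lies within $D_n+C_0hS_n$ of $S_n$. This is decided by $\cF_n$. If $C_0$ is large enough, then at a good step $X_n$, $Y_n$, $\tilde X_{n+1}$ and $\tilde Y_{n+1}$ all have the same $g=g(S_n)$. Hence
\begin{gather*}
e_n=ug\big\{\psi(\theta_{D_n/2}(h_n))-\psi(\theta_{-D_n/2}(h_n))\big\},\\
\theta_v(s)=\frac{(R(-\mu s)-1)S_n+(R(\lambda s)-1)v}{ug}.
\end{gather*}
For $s\in J$ and $|v|\leq D_n/2$ we have
$$|\theta_v'|\asymp\frac1u,\qquad|\theta_v''|\leq\frac Cu,\qquad|\partial_v\theta_v|\leq\frac{Ch}{ug},\qquad|\partial_v\theta_v'|+|\partial_v\theta_v''|\leq\frac C{ug}.$$

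Let $\Psi$ be a periodic antiderivative of $\psi$. It is bounded and Lipschitz, and
$$\int_J\psi(\theta_v)\,ds=\frac{\Psi(\theta_v)}{\theta_v'}\bigg|_{\partial J}+\int_J\Psi(\theta_v)\frac{\theta_v''}{(\theta_v')^2}\,ds.$$
By the bounds above, the right side is Lipschitz in $v$ with constant $C(h+u)/g\leq C'h/g$. Since $|J|=2\delta h$, we obtain $|\E(e_n\mid\cF_n)|\leq CuD_n/\delta$.

The two phases differ by at most $\eta=ChD_n/(ug)$, and each has a bounded density modulo one. The two values of $\psi$ always differ by at most one. They differ by at most $\eta$ unless a half-integer separates the phases, which has probability $O(\eta)$. So $\E(e_n^2\mid\cF_n)\leq C(ug)^2\eta$. In terms of $M$, at a good step
$$|\E(M_{n+1}-M_n\mid\cF_n)|\leq\frac{CKu}\delta,\qquad\E\big((M_{n+1}-M_n)^2\mid\cF_n\big)\leq CKhw_n.$$
The good steps thus contribute a drift of at most $CKpu/(\delta h)\to0$, and a martingale of variance at most $CKe^{-cT}$.

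To count the remaining steps, cut $[N,\sigma)$ into $O(p)$ blocks of at most $\lceil1/h\rceil$ steps. On the block starting at $n$ we have $D/S\leq\eta_n=CKu/w_n$. If $\eta_n$ is below a small constant, a step can fail to be good only when $\log S$ is within $C(\eta_n+h)$ of a multiple of $\log2$. As $\log S$ decreases by an amount of exact order $h$ at each step, there are at most $C(1+\eta_n/h)$ such steps. For larger $\eta_n$ this bound is trivial. By \eqref{crude}, these steps change $M$ by at most $C(w_n+Ku/h)$ on the block, and by at most $Ce^{-cT}+CKpu/h$ altogether.

Doob's inequality now gives \eqref{tail} with $\sigma$ in place of $\bar\nu$. If the maximum up to $\sigma$ is at most $\varepsilon$ and $M_N<K-\varepsilon$, then $\sigma=\bar\nu$. Also $\limsup\PP(M_N\geq K-\varepsilon)\leq kg_0/(K-\varepsilon)$ for every $T$. Letting $K\to\infty$ proves \eqref{tail}.

\emph{The hitting point.} It follows that $M_{\bar\nu}\Rightarrow g_0W$. On the event $\nu>n_1$ we have $M_{n_1}\leq Cw_{n_1}/u\leq Cu$. Since $W>0$, the probability of this event tends to zero.

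At the hitting step $|X_\nu|\leq ChS_\nu$, so $\ell$ equals both $D_\nu$ and $2S_\nu$ up to factors $1+O(h)$. Writing $\ell=\ell^{\gamma_*}\ell^{1-\gamma_*}$ gives
$$\ell=(uM_\nu)^{\gamma_*}(2x_0)^{1-\gamma_*}\,(\Pi^+_\nu)^{\gamma_*}(\Pi^-_\nu)^{1-\gamma_*}\,(1+o(1)).$$
In case (I) the factors involving $\Pi^\pm_\nu$ cancel by the definition of $\gamma_*$. In case (II) their product is $\exp(O(n_1h^2))=\exp(O(ph))\to1$, because $\gamma\lambda=(1-\gamma)\mu$.
\end{proof}

\subsection{Centres}

At a centre, exact solutions neither approach each other nor separate, so the fate of two neighbouring runs is decided by rounding. Let $A$ be a real $2\times2$ matrix with trace zero and $\det A=\omega^2>0$. We consider two runs of $\dot x=A(x-x_*)$ in case (I). We take an orbit on which no coordinate is ever zero or a power of two in modulus, such as a small orbit around $x_*=(3/2,3/2)$. Assumption (H2) holds for almost every $x_0$, because $x_0^{(r)}=A^r(x_0-x_*)$.

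When $A$ is the rotation by a right angle and $g_1=g_2$, the process $Z$ is the continuous-time simple harmonic urn, which Crane, Georgiou, Volkov, Wade and Waters \cite{urn} prove to be transient. In other coordinates the outcome can be the opposite.

\begin{theorem}\label{centre}
For such an orbit, assume (H2) and $z\neq0$. The limiting probability that the two runs have merged by time $T$ tends to one as $T\to\infty$ if and only if
$$A_{11}^2\geq\det A.$$
\end{theorem}

\begin{proof}
Dividing $Z_i$ by $g_i$ conjugates $A$ by a diagonal matrix, which preserves $A_{11}$ and $\det A$. By Theorem~\ref{main}, we must therefore decide whether the chain on $\Z^2$ with generator
$$\mathcal Gf(z)=\sum_{i=1}^2|(Az)_i|\big\{f(z+\sgn(Az)_i\,e_i)-f(z)\big\}$$
almost surely reaches zero. We use Lyapunov functions of Lamperti's type \cite{Lam}, corrected by averaging over the angle.

Choose an inner product for which $A/\omega$ is a rotation by a right angle, and polar coordinates $(r,\alpha)$ with $Az\cdot\nabla=\omega\partial_\alpha$. If $\vartheta$ is the angle between $e_1$ and $e_2$, then $A_{11}^2=\omega^2\cot^2\vartheta$. Let $\alpha_i$ be the angle from $e_i$ to $z$, so that $\alpha_1-\alpha_2=\pm\vartheta$. The linear form $(Az)_1$ vanishes when $z\perp e_2$, so $|(Az)_1|$ is a constant multiple of $r|\cos\alpha_2|$. For a radial function $f(r)$,
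$$\partial_1^2f=|e_1|^2\big(f''\cos^2\alpha_1+r^{-1}f'\sin^2\alpha_1\big).$$
The same statements hold with the indices exchanged. Hence
$$\tfrac12\sum_i|(Az)_i|\,\partial_i^2f=a_1(\alpha)\,rf''+a_2(\alpha)f',$$
with $a_1$ and $a_2$ Lipschitz. The angular means of $|\cos\alpha|\cos^2(\alpha\pm\vartheta)$ and $|\cos\alpha|\sin^2(\alpha\pm\vartheta)$ are $\frac2{3\pi}(1+\cos^2\vartheta)$ and $\frac2{3\pi}(1+\sin^2\vartheta)$. So the means $\bar a_j$ satisfy
$$\kappa:=\frac{\bar a_2}{\bar a_1}=\frac{1+\sin^2\vartheta}{1+\cos^2\vartheta},$$
and $\kappa\leq1$ exactly when $A_{11}^2\geq\det A$.

Let $\chi_j$ be periodic with $\omega\chi_j'=\bar a_j-a_j$, and put $\hat f=f+rf''\chi_1+f'\chi_2$. Suppose that $f^{(j)}=O(r^{-\beta-j})$ for $1\leq j\leq4$. Then the third partial derivatives of $f$, and the local Lipschitz constant of $\nabla(\hat f-f)$, are $O(r^{-\beta-3})$. The rates are $O(r)$, so Taylor's formula gives
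\begin{equation}\label{lyap}
\mathcal G\hat f=\bar a_1(rf''+\kappa f')+O(r^{-\beta-2}).
\end{equation}

Suppose that $\kappa\leq1$, and take $f=\log\log r$, with $\beta=0$. Then $rf''+\kappa f'\leq-1/(r\log^2r)$. Thus $\hat f\to\infty$, and $\mathcal G\hat f<0$ outside a finite set. By supermartingale convergence, the chain almost surely enters this set from any starting point. It remains to show that zero is accessible from every state.

Since $A_{11}=-A_{22}\neq0$, we may label the coordinates so that $A_{11}<0$. Jumps in the first coordinate move it towards $z_1^*=-A_{12}z_2/A_{11}$, and can reach both $\lfloor z_1^*\rfloor$ and $\lceil z_1^*\rceil$. At $z_1^*$ we have $(Az)_2=z_2\det A/A_{11}$. If $z_2\neq0$ this has the opposite sign to $z_2$, and by linearity the same is true at one of those two integers. So $|z_2|$ can be reduced step by step to zero, after which $z_1^*=0$. Absorption is therefore certain.

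Suppose instead that $\kappa>1$, and take $f=r^{-\beta}$ with $0<\beta<\kappa-1$. By \eqref{lyap}, $\mathcal G\hat f<0$ for large $r$, where $\hat f$ is positive and tends to zero. By optional stopping, the chain avoids zero with positive probability from all sufficiently distant states.

To reach such states, label the coordinates so that $A_{22}\geq0$. If $(Az)_2\neq0$, jumps in the second coordinate preserve its sign and can continue indefinitely in one direction. If $(Az)_2=0$ and $z\neq0$, then $(Az)_1\neq0$, and one jump in the first coordinate makes $(Az)_2=\pm A_{21}\neq0$. Absorption is therefore not certain.
\end{proof}

\section{Conclusion}

Under the hypotheses of Theorem~\ref{main}, a difference of a few ulps evolves as a jump process whose mean follows the linearised equation. This accounts for the case left out of \cite{MT}. Next to the stable line of the symmetric saddle, the Gaussian amplitude is replaced by the limit of a branching process, and the binary exponent shapes its law through the repeated doublings. The same process gives the probability that two runs merge, and shows that at a centre the answer depends on the coordinates in which the equation is written.

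The results are asymptotic, and we have not tested them numerically. For a constant step we have proved only the iterated limit, and we do not know whether the conclusions persist when $h$ is a fixed power of $u$. We have also allowed just one rounding per coordinate and step, as in \cite{MT}, treating the step size and the increment as exact. Errors made in evaluating the increment in working precision have size $hu$. This is the size of the term that drives the jumps, so such errors may change the rates.

\begin{thebibliography}{99}

\bibitem{urn} E.~Crane, N.~Georgiou, S.~Volkov, A.~R.~Wade and R.~J.~Waters. The simple harmonic urn. \emph{Ann. Probab.} 39 (2011), 2119--2177.

\bibitem{Gui} P.-A.~Guih\'eneuf. Discretizations of isometries. arXiv:1510.00722.

\bibitem{Har} T.~E.~Harris. Branching processes. \emph{Ann. Math. Statist.} 19 (1948), 474--494.

\bibitem{Hen} P.~Henrici. \emph{Discrete Variable Methods in Ordinary Differential Equations}. Wiley, 1962.

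\bibitem{Ken} D.~G.~Kendall. On the generalized ``birth-and-death'' process. \emph{Ann. Math. Statist.} 19 (1948), 1--15.

\bibitem{Kni} F.~B.~Knight. On the random walk and Brownian motion. \emph{Trans. Amer. Math. Soc.} 103 (1962), 218--228.

\bibitem{LCO} L.~Longa, E.~M.~F.~Curado and F.~A.~Oliveira. Roundoff-induced coalescence of chaotic trajectories. \emph{Phys. Rev. E} 54 (1996), R2201.

\bibitem{MT} S.~Mosbach and A.~G.~Turner. A quantitative investigation into the accumulation of rounding errors in the numerical solution of ODEs. arXiv:math/0512364.

\bibitem{RW} B.~N.~Roth and M.~Wilkinson. Numerical coalescence of chaotic trajectories. arXiv:1912.04241.

\bibitem{Tur} A.~G.~Turner. Convergence of Markov processes near saddle fixed points. \emph{Ann. Probab.} 35 (2007), 1141--1171.

\bibitem{Vla} I.~G.~Vladimirov. Quantized linear systems on integer lattices: a frequency-based approach. arXiv:1501.04237.

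\end{thebibliography}

\end{document}
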